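# K-Way Channels with Multiple Unicast Sessions: A Star–Mesh Transformation for Balanced Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ full-duplex single-antenna users who exchange private messages over a real Gaussian channel with reciprocal nonzero gains $h_{ij}$. For $K=3$, Chaaban, Maier, Sezgin and Mathar showed that the capacity region is within a constant gap of that of a star network, and asked whether this extends to more users. We prove that, for every $K\ge3$, a star approximating the capacity region within a gap independent of the transmit power exists if and only if the gains are *balanced*: $h_{ij}h_{kl}=h_{ik}h_{jl}$ for all distinct $i,j,k,l$. For balanced channels we also obtain results that are uniform in the gains. We characterize the whole capacity region within $7.5$ bits per message for three users and within $11.2$ bits for four users. For any $K$, the same characterization holds within $(K+1)\log(K+1)$ bits on a class of rate tuples that includes all symmetric ones. Finally, for any $K$, a balanced channel can run every code for a deterministic star whose relay applies a linear map in each round, at a loss in link capacity that depends only on $K$.

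## I. Introduction

Full-duplex radios allow nearby devices to exchange data in one band without a base station. Every device can then help the others by relaying, but it also interferes with all of them. The case of two devices is Shannon's two-way channel, whose Gaussian capacity region was found by Han [1].

Chaaban, Maier, Sezgin and Mathar [2] treated three devices. They approximated the capacity region of the reciprocal Gaussian three-way channel by a polytope with eight inequalities. The same polytope approximates the capacity region of a Y-channel [3], in which three users communicate only through a relay. This is an analogue of the $\Delta$–Y transformation of circuit theory. They asked whether it extends to meshes and stars with more users. The same question appears in [4] for a polynomial channel model.

Other work on the three-way channel concerns multicast messages [5] and the degrees of freedom with multiple antennas [6], [7]. For more users, degrees-of-freedom bounds are known for time-varying gains [8]. For stars, the sum capacity has been approximated for every $K$ [9], and the capacity region of the linear deterministic four-user star is known [10]. The schemes for stars do not apply directly to a mesh, because the users of a star do not hear each other.

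This paper determines which fully connected reciprocal meshes have an equivalent star, up to a gap independent of the power. They are the meshes with balanced gains. The condition is empty for three users. For balanced gains, we extend the capacity approximation of [2] to four users, and to a class of rate tuples for any number of users, with explicit gaps that depend only on $K$. The argument has three steps:

- bounding both networks by the same polytope,
- decomposing the Gaussian channels into at most $2K-1$ finite-field layers, and
- letting the strongest user of the mesh reproduce an arbitrary linear relay.

The third step is the main one. In [2], the cross-talk between the two weaker users is sorted into three classes, and each class is treated separately. We instead factor the relay matrix into an upper, a lower and an upper triangular matrix. The transmitters apply one factor, the strongest user applies the middle one causally, and the receivers apply the last. This works for any number of users and any relay matrix.

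For $K\ge5$ we do not determine the whole capacity region. The gap that we prove between the complete regions of the mesh and the star may then depend on the gains.

Section II gives the models and Section III the results. Sections IV and V prove the outer and inner bounds. Section VI decides when an equivalent star exists, Section VII discusses special cases, and Section VIII concludes.

## II. Notation and System Model

### A. Notation

Logarithms are binary. We write $x^+=\max\{x,0\}$, $C(x)=\frac12\log(1+x)$ and $\hat C(x)=(\frac12\log x)^+$. Scalar operations on vectors act on each entry. Two rate regions are *within a gap $g$* if, whenever $\mathbf R$ lies in one of them, $(\mathbf R-g)^+$ lies in the other.

### B. System Model: K-Way Channel

The $K$-way channel, or *mesh*, has $K\ge3$ users and outputs

$$y_i(t)=\sum_{j\ne i}h_{ij}x_j(t)+z_i(t).$$

The gains $h_{ij}=h_{ji}$ are real, nonzero, constant and known to all users. The noises are independent $\mathcal N(0,1)$ variables. In a code of length $n$, every input satisfies $\sum_t x_j(t)^2\le nP$.

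For each $i\ne j$, user $j$ has a message of rate $R_{ij}$ for user $i$. The messages are independent and uniform. An encoder may use its own messages and its past outputs. A decoder uses its own messages and all its outputs. The capacity region $\mathcal C_M$ is the closure of the set of tuples $\mathbf R=(R_{ij})$ achievable with vanishing average error probability.

The mesh is *balanced* if

$$h_{ij}h_{kl}=h_{ik}h_{jl}\qquad\text{for all distinct }i,j,k,l. \tag{1}$$

### C. System Model: Star

The *star* has the same users and messages, and a relay with no messages of its own:

$$y_r(t)=\sum_j\tilde h_jx_j(t)+z_r(t),\qquad y_i(t)=\tilde h_ix_r(t)+z_i(t).$$

The relay has power $P$, and $x_r(t)$ is any function of its past outputs. We number the users so that $\tilde h_1\ge\dots\ge\tilde h_K>0$, and put

$$\tilde\Gamma_k=\tilde h_k^2P,\qquad c_k=\hat C(\tilde\Gamma_k),\qquad \mathbf c=(c_1,\dots,c_K).$$

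The capacity region is denoted by $\mathcal C_S$, or by $\mathcal C_S(\tilde{\boldsymbol\Gamma})$. The *transform* of this star is the mesh with gains

$$h_{ij}=\tilde h_i\tilde h_j/\tilde h_1. \tag{2}$$

**Lemma 1.** *A mesh is balanced if and only if it is the transform of a star, up to renumbering the users and changing the signs of inputs and outputs.*

*Proof.* The gains (2) satisfy (1), and so do all gains of the form $\pm a_ia_j$ with a common sign. These are the reciprocal gains obtained from (2) by the stated changes.

Conversely, (1) implies that $h_{1i}h_{1j}/h_{ij}$ has a common value $\rho$ for all distinct $i,j\ge2$. Put $s=\operatorname{sign}\rho$, $a_1=\sqrt{|\rho|}$ and $a_i=sh_{1i}/a_1$. Then $h_{ij}=sa_ia_j$ for all $i\ne j$. Absorb the signs into the inputs and outputs, renumber so that $|a_i|$ is nonincreasing, and take $\tilde h_i=|a_1a_i|$. ∎

We call this star the *star of the mesh*. Put $s_j=\tilde h_jx_j$, which has power $\tilde\Gamma_j$, and $\sigma_i^2=\tilde\Gamma_1/\tilde\Gamma_i$. In the mesh (2), user $i$ knows its own input, so its output is equivalent to

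$$\bar y_i=\sigma_iy_i+s_i=\sum_js_j+\sigma_iz_i. \tag{3}$$

In the star, $s_r=\tilde h_1x_r$ has power $\tilde\Gamma_1$, and

$$y_r=\sum_js_j+z_r,\qquad \sigma_iy_i=s_r+\sigma_iz_i. \tag{4}$$

## III. Summary of the Main Results

Identify the message from $j$ to $i$ with the arc $j\to i$. For a set $F$ of arcs, let $R(F)$ be the sum of their rates. Let $S_k=\{k,\dots,K\}$. Let $\mathrm{Out}_k$ be the set of arcs with tail in $S_k$, and $\mathrm{In}_k$ the set of arcs with head in $S_k$. For a nonnegative nonincreasing vector $\mathbf b$, define $\mathcal P(\mathbf b)$ as the set of $\mathbf R\ge0$ such that

$$R(F)\le b_k\quad\text{for every }k\text{ and every acyclic }F\text{ with }F\subseteq\mathrm{Out}_k\text{ or }F\subseteq\mathrm{In}_k. \tag{5}$$

The *imbalance digraph* of $\mathbf R$ has an arc $j\to i$ whenever $R_{ij}>R_{ji}$. We call $\mathbf R$ *simple* if each strongly connected component of this digraph has at most four users or is a single directed cycle. Every tuple is simple when $K\le4$. Set

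$$\gamma=(K-\tfrac12)\log(K+1),\qquad \delta=\tfrac12\log(1+K^3),\qquad g=\gamma+\delta\le(K+1)\log(K+1).$$

**Theorem 1.** *Consider a balanced mesh and its star, and let $\mathcal C$ be either $\mathcal C_M$ or $\mathcal C_S$.*

*(a) $\mathcal C\subseteq\mathcal P(\mathbf c+\delta)$.*

*(b) Every simple tuple in $\mathcal P((\mathbf c-\gamma)^+)$ belongs to $\mathcal C$.*

*In particular, if a simple $\mathbf R$ lies in one of the two capacity regions, then $(\mathbf R-g)^+$ lies in the other. For $K\le4$, any two of $\mathcal C_M$, $\mathcal C_S$ and $\mathcal P(\mathbf c)$ are within the gap $g$. This gap is below $7.5$ bits for $K=3$ and below $11.2$ bits for $K=4$.*

For $K=3$ and nonzero gains, this is Theorem 1 of [2] with an explicit constant.

The next result has no restriction on the rate tuple. It uses a deterministic star in the style of [11]. Fix a prime $p$ and integers $q_1\ge\dots\ge q_K\ge0$. In one *round*, each user $j$ sends a vector $u_j\in\mathbb F_p^{q_1}$ supported on the first $q_j$ coordinates. User $i$ then receives the last $q_i$ coordinates of $G\sum_ju_j$. The code prescribes an arbitrary matrix $G$ for each round. The users may be nonlinear and may adapt to earlier rounds.

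Let $\mathcal L_p(\mathbf b)$ be the closure of the set of $\mathbf R$ with the following property. For every $\epsilon>0$ there are a number $\nu>0$ and such a code, with $T$ rounds and error probability at most $\epsilon$, for which the message sets have sizes at least $2^{\nu R_{ij}}$ and $Tq_k\log p\le\nu b_k$ for all $k$. We call $\nu$ the length of the code.

**Theorem 2.** *For a balanced mesh and its star, and every sufficiently large prime $p$,*

$$\mathcal L_p((\mathbf c-\gamma)^+)\subseteq\mathcal C_M\cap\mathcal C_S.$$

*If $\tilde\Gamma_1\ge1$, then also $\mathcal C_M\subseteq\mathcal C_S(5K^2\tilde{\boldsymbol\Gamma})$.*

The last result concerns arbitrary codes and the complete capacity regions.

**Theorem 3.** *Fix $K\ge3$ and reciprocal nonzero gains $h_{ij}$. The following statements are equivalent.*

*(i) There is a constant $g_0$ such that, for every $P$, the region $\mathcal C_M$ is within the gap $g_0$ of the capacity region of some $K$-user star.*

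*(ii) The mesh is balanced.*

*In (i), the star may depend arbitrarily on $P$, and $g_0$ may depend on the gains. Under (ii), the star of the mesh satisfies (i).*

## IV. Capacity Outer Bound

We prove Theorem 1(a). The argument is the one-sided genie bound used for stars in [3], [10], applied here to both networks with adaptive encoders.

Fix $k$ and an acyclic set $F$ as in (5). Let $W_F$ be the messages in $F$, and let $W'$ be the other messages. Give an observer $W'$ and the sequence of vectors $v(t)$ in the following table.

| Network | $F$ contained in | $v(t)$ | $\xi(t)$ | bound on $\lVert a\rVert^2$ | $Q$ |
|---|---|---|---|---|---|
| mesh | $\mathrm{In}_k$ | $(\bar y_i/\sigma_i)_{i\ge k}$ | $\sum_js_j$ | $K\tilde\Gamma_k/\tilde\Gamma_1$ | $K^2\tilde\Gamma_1$ |
| mesh | $\mathrm{Out}_k$ | $(\bar y_i/\sigma_i)_{i\ge 1}$ | $\sum_{j\ge k}s_j$ | $K$ | $K^2\tilde\Gamma_k$ |
| star | $\mathrm{In}_k$ | $(y_i)_{i\ge k}$ | $s_r$ | $K\tilde\Gamma_k/\tilde\Gamma_1$ | $\tilde\Gamma_1$ |
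| star | $\mathrm{Out}_k$ | $(y_r,y_1,\dots,y_K)$ | $\sum_{j\ge k}s_j$ | $1$ | $K^2\tilde\Gamma_k$ |

The observer can decode $W_F$. Order the users so that the head of every arc of $F$ precedes its tail, and process the heads in this order. When user $i$ is reached, each message sent by $i$ is in $W'$ or has already been decoded. In the mesh, these messages and $\bar y_i^{(n)}$ determine $y_i^{(n)}$ recursively. In the star, $y_i^{(n)}$ is observed. The observer can therefore run the decoder of user $i$.

In every row of the table,

$$v(t)=a\,\xi(t)+z(t)+f_t(W',v^{(t-1)}),$$

where $a$ is a fixed vector and the scalar $\xi(t)$ has average power at most $Q$. The vector $z(t)$ is standard Gaussian and independent of $\xi(t)$, the messages and the past. In the rows for $\mathrm{Out}_k$, the term $f_t$ contains the inputs of the users $j<k$, all of whose messages are in $W'$. In the last row it also contains the relay input.

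Fano's inequality, the Gaussian entropy bound and concavity give, with $\epsilon_n\to0$,

$$n(R(F)-\epsilon_n)\le I(W_F;v^{(n)}\mid W')\le\sum_t\big[h(a\xi(t)+z(t))-h(z(t))\big]\le nC(\lVert a\rVert^2Q).$$

In all four cases $\lVert a\rVert^2Q\le K^3\tilde\Gamma_k$. Since $C(K^3\tilde\Gamma_k)\le c_k+\delta$, Theorem 1(a) follows. ∎

## V. An Achievable Rate Region

The schemes below use shared and private randomness. They meet the energy constraints for every realization, so this randomness can be fixed at the end without increasing the average error probability.

### A. Decomposition into Layers

We use a version of the successive channel decomposition of [2], [12], with layers of unequal width. The inner bounds are trivial if $\tilde\Gamma_1\le1$, so assume $\tilde\Gamma_1>1$. Let

$$1=\theta_0<\theta_1<\dots<\theta_L=\tilde\Gamma_1$$

be the distinct values of $\tilde\Gamma_i$ and $\sigma_i^2$ over the users with $\tilde\Gamma_i\ge1$. Then $L\le2K-1$.

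User $j$ *writes* layer $\ell$ if $\theta_\ell\le\tilde\Gamma_j$. User $i$ *reads* layer $\ell$ if $\theta_{\ell-1}\ge\sigma_i^2$. Thus every user writes an initial segment of the layers and reads a final segment. User 1 writes and reads all layers. Give layer $\ell$ the rate

$$r_\ell=\hat C\!\left(\frac{\theta_\ell}{(K+1)\theta_{\ell-1}}\right).$$

If $\tilde\Gamma_k\ge1$, the product of the ratios $\theta_\ell/\theta_{\ell-1}$ over either segment of user $k$ is $\tilde\Gamma_k$. Hence, for every $k$,

$$\sum_{\ell\text{ written by }k}r_\ell\ge(c_k-\gamma)^+,\qquad \sum_{\ell\text{ read by }k}r_\ell\ge(c_k-\gamma)^+. \tag{6}$$

**Lemma 2.** *Let $p$ be a sufficiently large prime and put $d_\ell=\lfloor Nr_\ell/\log p\rfloor$. Suppose that each writer $j$ of each layer $\ell$ holds a vector $u_{j\ell}\in\mathbb F_p^{d_\ell}$. In a block of $N$ uses of the mesh, every reader of layer $\ell$ can recover $\sum_ju_{j\ell}$, simultaneously for all $\ell$. The error probability tends to zero as $N\to\infty$, uniformly in the vectors.*

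*The same holds on the uplink of the star, with the relay reading all layers, and on the downlink, with the relay as the only writer of all layers.*

The proof is in Appendix A.

### B. Resolving Interference in the Mesh

Put $d=\sum_\ell d_\ell$. Divide the coordinates of $\mathbb F_p^d$ into layers, in increasing order, and divide $d\times d$ matrices into blocks accordingly. The following lemma is a block form of the known factorization into three triangular matrices [13].

**Lemma 3.** *Every $d\times d$ matrix $G$ over a field can be written as $G=U\Lambda V$, where $U$ and $V$ are block upper triangular, and $\Lambda$ is block lower triangular with identity diagonal blocks.*

*Proof.* Build an invertible matrix $G_0$ from the last row upwards. As its row $m$, take row $m$ of $G$ if that row is independent of the rows already chosen. Otherwise take any independent vector. Row $m$ of $G$ is then in the span of rows $m,\dots,d$ of $G_0$. So $G=U_0G_0$ with $U_0$ upper triangular.

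Next we make all leading principal minors of $G_0^{-1}$ nonzero by adding later rows to earlier ones. Suppose that the first $m-1$ minors are nonzero. Restrict the matrix to its first $m$ columns, which have rank $m$. If row $m$ lies in the span of the first $m-1$ rows, then some later row does not, and we add that row to row $m$. The $m$-th minor is now nonzero, and the earlier minors are unchanged.

We obtain an upper triangular $V_0$ such that $V_0G_0^{-1}$ has an LU factorization $\Lambda_0U_1$. Therefore

$$G=U_0U_1^{-1}\Lambda_0^{-1}V_0.$$

Let $D$ be the block diagonal part of $\Lambda_0^{-1}$, which is invertible. Take $U=U_0U_1^{-1}$, $\Lambda=\Lambda_0^{-1}D^{-1}$ and $V=DV_0$. ∎

**Proposition 1.** *Let $G\in\mathbb F_p^{d\times d}$. Suppose that each user $j$ holds vectors $u_j(1),\dots,u_j(B)\in\mathbb F_p^d$ supported on the layers that it writes. In $B+L$ blocks of either network, every user can recover the vectors*

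$$G\sum_ju_j(\beta),\qquad \beta=1,\dots,B,$$

*on the layers that it reads. For fixed $B$, the error probability tends to zero as $N\to\infty$, uniformly in $G$ and the vectors.*

*Proof.* Apply Lemma 2 with fresh randomness in every block. In the star, the relay decodes the sum, multiplies it by $G$, and sends the result in the next block.

For the mesh, write $G=U\Lambda V$ as in Lemma 3. Fix $\beta$. User $j$ computes $v_j=Vu_j(\beta)$. Since $V$ is block upper triangular, $v_j$ is supported on the layers that $j$ writes. Put $v=\sum_jv_j$, and denote layers by superscripts.

Layer $\ell$ of these vectors is sent on layer $\ell$ of block $\beta+\ell-1$. Different values of $\beta$ therefore never share a layer of a block. Each writer $j\ne1$ sends $v_j^{(\ell)}$, and user 1 sends

$$v_1^{(\ell)}+\sum_{m<\ell}\Lambda_{\ell m}v^{(m)}. \tag{7}$$

The sum on this layer is $(\Lambda v)^{(\ell)}$.

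The rule (7) is causal. By induction, user 1 has read $(\Lambda v)^{(m)}$ for all $m<\ell$ in earlier blocks. From these it finds $v^{(1)},\dots,v^{(\ell-1)}$ by forward substitution.

A user that reads layers $\ell,\dots,L$ now knows these layers of $\Lambda v$. Since $U$ is block upper triangular, it can compute the same layers of $U\Lambda v=G\sum_ju_j(\beta)$. A union bound over the blocks completes the proof. ∎

As an example, suppose that the relay exchanges two layers of equal size, with sums $u^{(1)}$ and $u^{(2)}$. In the mesh, the lower layer first carries $u^{(1)}-u^{(2)}$. One block later, user 1 adds this difference to the upper layer, whose sum becomes $u^{(1)}$. This is the pre-transmission idea of [2]. Lemma 3 organizes all such pre-transmissions at once.

### C. Transferring Codes Between the Networks

We need a standard outer coding step.

**Lemma 4.** *Let $\mathbf R$ be achieved by a sequence of codes in some model. Suppose that, for each of these codes, of length $\nu$, a network can reproduce $m$ independent runs with uniform messages in at most $\lambda\nu m+o(m)$ channel uses, with failure probability tending to zero as $m\to\infty$. Then $\mathbf R/\lambda$ is in the capacity region of that network.*

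*Proof.* Fix a code with error probability $\epsilon<1/2$. For each message, use an independent random outer codebook of length $m$ with uniform letters from the message set. The runs form a memoryless channel from each letter to its estimate. If the message set has size $M\ge2$, Fano's inequality shows that this channel has mutual information at least $(1-\epsilon-h_2(\epsilon))\log M$, where $h_2$ is the binary entropy. Apply the channel coding theorem to each message, and then let $\epsilon\to0$. ∎

*Proof of Theorem 2.* Take a code from the definition of $\mathcal L_p((\mathbf c-\gamma)^+)$. After interleaving coordinates, one round of $m$ parallel runs is a single round with dimensions $mq_k$. By (6), a block length $N=m\nu/T+O(1)$ gives user $k$ at least $mq_k$ coordinates to write and at least $mq_k$ to read.

Place the matrix of this round in the lower left corner of a $d\times d$ zero matrix, and apply Proposition 1 to $B$ groups of $m$ runs. Complete each round before starting the next. This reproduces $Bm$ runs in $T(B+L)N$ channel uses. Lemma 4 applies with $\lambda=1+L/B$, and letting $B\to\infty$ proves the first inclusion.

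For the second inclusion we use amplify-and-forward. Multiply the gains of the star by $\kappa=\sqrt5K$, and let the users run a code for the mesh. The relay receives $y_r=\kappa\sum_js_j+z_r$. It forwards the normalized signal $s_r=y_r/(2K)$, whose allowed power is $\kappa^2\tilde\Gamma_1$. Over $n$ symbols, with probability tending to one,

$$\lVert y_r\rVert\le(\kappa K\tilde\Gamma_1^{1/2}+2)\sqrt n\le2\kappa K(n\tilde\Gamma_1)^{1/2}.$$

The relay then meets its constraint. It falls silent if its energy runs out.

By (4), user $i$ can scale its output to obtain

$$\sum_js_j+\sigma_iz_i',\qquad z_i'=\frac{z_r}{\kappa\sigma_i}+\frac{2Kz_i}{\kappa}.$$

The covariance matrix of $(z_i')$ is at most $(K+4K^2)\kappa^{-2}I\preceq I$. The users add a shared Gaussian vector to $(z_i')$ to raise its covariance to $I$. They then have exactly the channel (3). Interleaving two runs of the code absorbs the one-symbol delay of the relay. ∎

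### D. Achievable Rate Region

A *cycle packing* of $\mathbf R$ gives each directed cycle $Z$, including those of length two, a weight $\omega_Z\ge0$. The total weight of the cycles through any arc must not exceed the rate of that arc. Let $\tau_k$ be the least total rate of a set of arcs inside $S_k$ that meets every cycle inside $S_k$.

**Lemma 5.** *Every simple $\mathbf R$ has a cycle packing with $\sum_{Z\subseteq S_k}\omega_Z=\tau_k$ for all $k$ simultaneously.*

The proof is in Appendix B.

**Proposition 2.** *Every simple $\mathbf R\in\mathcal P(\mathbf b)$ belongs to $\mathcal L_p(\mathbf b)$ for every prime $p$.*

*Proof.* Every cycle in $\mathrm{Out}_k$ or in $\mathrm{In}_k$ lies inside $S_k$. Deleting arcs of total rate $\tau_k$ thus makes either set acyclic, and (5) gives

$$R(\mathrm{Out}_k)-\tau_k\le b_k,\qquad R(\mathrm{In}_k)-\tau_k\le b_k. \tag{8}$$

Take the packing of Lemma 5 and a large $\nu$. For each cycle $Z$, form $\lfloor\nu\omega_Z/\log p\rfloor$ groups, each with one message symbol on every arc of $Z$. Convert the remaining rate of each arc into single symbols in the same way.

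We encode a group by cyclic communication, as in [3], [14]. Let $w_i$ be the symbol of user $i$ for its successor, let $i^-$ be its predecessor, and let $o$ be the user of smallest index on $Z$. For each $i\ne o$ on $Z$, use two coordinates labelled $i$:

- an uplink coordinate, on which $i$ sends $w_i$ and $o$ sends $-w_o$;
- a downlink coordinate, on which the relay sends $w_{i^-}-w_i$.

The downlink symbols are linear functions of the uplink sums. User $i$ recovers $w_{i^-}$ from its downlink coordinate. User $o$ adds all these coordinates and obtains $w_o-w_{o^-}$. A single symbol from $j$ to $i$ uses one uplink coordinate labelled $j$ and one downlink coordinate labelled $i$.

We have $o\in S_k$ exactly when $Z\subseteq S_k$. The number of uplink coordinates with label at least $k$ is therefore at most

$$\frac{\nu}{\log p}\Big(R(\mathrm{Out}_k)-\sum_{Z\subseteq S_k}\omega_Z\Big).$$

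By (8), this number of coordinates is at most $q_k=\lfloor\nu b_k/\log p\rfloor$. The downlink count is the same with $\mathrm{In}_k$ in place of $\mathrm{Out}_k$.

Arrange the uplink coordinates by decreasing label from the first position, and the downlink coordinates by decreasing label from the last position. A coordinate labelled $i$ is then accessible to users $1,\dots,i$. This is a zero-error code with one round, and its rates tend to $\mathbf R$ as $\nu\to\infty$. ∎

*Proof of Theorem 1.* Part (a) was proved in Section IV. Part (b) follows from Proposition 2 and Theorem 2.

Let $\mathbf R\in\mathcal P(\mathbf c+\delta)$ and $\mathbf R'=(\mathbf R-g)^+$. For every $F$ in (5), either $R'(F)=0$ or $R'(F)\le R(F)-g\le c_k-\gamma$. Hence $\mathbf R'\in\mathcal P((\mathbf c-\gamma)^+)$. The imbalance digraph of $\mathbf R'$ is a subgraph of that of $\mathbf R$, so $\mathbf R'$ is simple whenever $\mathbf R$ is. The statements about gaps follow. ∎

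## VI. Existence of an Equivalent Star

This section proves Theorem 3. The gains of the mesh are fixed, and $O(\cdot)$ refers to $P\to\infty$, with constants that may depend on these gains and on $K$.

### A. Necessity of Balance

Suppose that (1) fails. Name four users so that $h_{31}h_{42}\ne h_{32}h_{41}$. We show that the four messages from $\{1,2\}$ to $\{3,4\}$ can have total rate $\frac23\log P-O(1)$. The scheme is the alignment scheme for the X channel [15], with relaying by user 3 supplying the channel variation that it needs.

Group the channel uses in threes, and let $J$ be the $3\times3$ matrix that delays a vector by one position. Users $4,\dots,K$ are silent. User 3 sends $x_3=\epsilon Jy_3$. The constant $\epsilon>0$ is small enough that, for $P\ge1$, its energy runs out with vanishing probability. It falls silent if that happens.

Put $\phi_j=h_{3j}x_j$ for $j=1,2$, and set

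$$\lambda=h_{41}/h_{31},\qquad \mu=h_{42}/h_{32},\qquad \beta=\epsilon h_{43}.$$

These three numbers are nonzero, and $\lambda\ne\mu$. Up to Gaussian noise whose covariance does not depend on $P$,

$$y_3=\phi_1+\phi_2,\qquad (\lambda I+\beta J)^{-1}y_4=\phi_1+A\phi_2,$$

where

$$A=(\lambda I+\beta J)^{-1}(\mu I+\beta J)=I+(\mu-\lambda)(\lambda I+\beta J)^{-1}.$$

The matrix $A$ is invertible and is not a multiple of $I$. Hence $\det[v,u,Au]$ and $\det[v,Av,Au]$ are nonzero polynomials in $u,v\in\mathbb R^3$. Choose $u,v$ so that neither vanishes.

Let $m_{ij}$ be a code symbol from $j$ to $i$, and send

$$\phi_1=m_{41}v+m_{31}Au,\qquad \phi_2=m_{42}v+m_{32}u.$$

The two observations become

$$(m_{41}+m_{42})v+m_{31}Au+m_{32}u,\qquad m_{41}v+m_{42}Av+(m_{31}+m_{32})Au.$$

Each receiver can separate its two symbols by a fixed linear map. Each message thus has a Gaussian channel with SNR proportional to $P$, once in three uses, and achieves $\frac16\log P-O(1)$. By reciprocity, the same construction works from $\{3,4\}$ to $\{1,2\}$.

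Now assume (i). In the approximating star, decode-and-forward between the two strongest users achieves the rate $c_2$. In the mesh, the cut-set bound limits every single rate to $\frac12\log P+O(1)$. Hence $c_2\le\frac12\log P+O(1)$.

One of our two pairs does not contain the strongest user of the star. The four messages from that pair to the other form an acyclic subset of $\mathrm{Out}_2$. By the bound for stars in Section IV, their total rate in the star is at most $c_2+\delta\le\frac12\log P+O(1)$. The mesh achieves $\frac23\log P-O(1)$, which contradicts (i). ∎

### B. Sufficiency of Balance

Consider a balanced mesh and its star. For bounded $P$ both regions are bounded, so we may take $P$ large. We show that each network reproduces any code of the other with a slowdown of $1+O(1/\log P)$.

For large $P$, the interval from $\sigma_K^2$ to $\tilde\Gamma_K$ is a single layer, which all users write and read. Its rate is $r=\frac12\log P-O(1)$. By Proposition 1 with $G=I$, either network delivers sums over $\mathbb F_p$ to all users at any rate below $r$. If all users but one send zero, this is a broadcast.

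Put $Q=\lceil\sqrt P\rceil$. The users can also add integers from $\{0,\dots,Q-1\}$ by packing them into field elements as digits in base $KQ$. No carries occur. For large $p$, each such sum costs at most $\log(KQ)+1$ bits.

Fix a code for one of the networks. To reproduce one channel use, user $j$ writes its normalized input as

$$s_j=f_j+u_j+Qv_j,\qquad f_j\in[0,1),\quad u_j\in\{0,\dots,Q-1\},\quad v_j\in\mathbb Z.$$

The three parts are handled as follows.

1. The users compute $\sum_ju_j$, at a cost of $\frac12\log P+O(1)$ bits.

2. User $j$ broadcasts $v_j$ in signed unary form. Since $|v_j|\le|s_j|/Q+1$, the energy constraint bounds the cost by $O(1)$ bits on average over time.

3. User $j$ makes public a sample $\psi_j\sim\mathcal N(f_j\mathbf 1,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_K^2)/K$. It uses rejection sampling with shared randomness, as in [16]. For all $f_j\in[0,1)$, the required density is at most a constant $M$ times the density of $\mathcal N(0,2\Sigma)$. The user scans a shared list of independent samples from the latter law and broadcasts, in unary, the index of the first accepted one. The expected cost is $M=O(1)$ bits.

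Every user can now form

$$\sum_j(u_j+Qv_j)\mathbf 1+\sum_j\psi_j.$$

Given the inputs and the past, this vector has exactly the law of $(\sum_js_j+\sigma_iz_i)_{i=1}^K$. Its entries are the outputs (3) of the mesh. Since $\sigma_1=1$, its first entry also serves as the output of the relay in (4). To reproduce the star, every user runs the relay encoder on these common values and adds its own downlink noise.

Run $m$ independent copies of the code in parallel, one time step after another. At each step, reserve for each variable-length transmission $m$ times its expected length, plus $m$ bits. By the law of large numbers, the probability of an overflow tends to zero. On average, one reproduced channel use costs

$$\frac{\frac12\log P+O(1)}{\frac12\log P-O(1)}=1+O(1/\log P)$$

actual uses. By Lemma 4, every achievable tuple of one network is achievable in the other after division by this factor. All rates are at most $\frac12\log P+O(1)$, so each rate loses $O(1)$ bits. ∎

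## VII. Special Cases

### A. Three and Four Users

Every three-user mesh is balanced. Write $\Gamma_{ij}=h_{ij}^2P$ with $\Gamma_{12}\ge\Gamma_{13}\ge\Gamma_{23}$. Then (2) gives

$$\tilde{\boldsymbol\Gamma}=(\Gamma_{12}\Gamma_{13}/\Gamma_{23},\ \Gamma_{12},\ \Gamma_{13}),$$

and (5) reduces to

$$\begin{aligned}
\max\{R_{31}+R_{32},\ R_{13}+R_{23}\}&\le c_3,\\
\max\{R_{12}+R_{13},\ R_{21}+R_{31}\}+\max\{R_{23},R_{32}\}&\le c_2,\\
\max\{R_{21}+R_{23}+R_{13},\ R_{31}+R_{32}+R_{12}\}&\le c_1.
\end{aligned}$$

These are the transformation and the eight inequalities of [2].

For four users, Theorem 3 says that an equivalent star exists exactly when

$$h_{12}h_{34}=h_{13}h_{24}=h_{14}h_{23}.$$

In that case Theorem 1 describes the twelve-dimensional capacity region within $11.2$ bits per message, whatever the gains and the power. The polytope $\mathcal P(\mathbf c)$ is then the one found in [10] for the linear deterministic star.

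### B. Symmetric Rates

If $R_{ij}=R_{ji}$ for all pairs, the imbalance digraph is empty and $\mathbf R$ is simple. For every $K$, the symmetric part of the capacity region of a balanced mesh is therefore within the gap $g$ of the region

$$\sum_{j\ge k}\ \sum_{i<j}R_{ij}\le c_k,\qquad k=2,\dots,K.$$

### C. Sparse Traffic

If every user has at most one destination, or every user has at most one source, then each nontrivial strong component of the imbalance digraph is a cycle. Tuples with an acyclic imbalance digraph are also simple. So are tuples in which only four users exchange messages and the others act as helpers. For balanced gains and every $K$, Theorem 1 characterizes the achievable tuples of each of these kinds within the gap $g$.

## VIII. Conclusion

A fully connected reciprocal Gaussian mesh has an equivalent star, up to a gap independent of the power, exactly when its gains are balanced. A balanced mesh can reproduce any linear relay map by means of a triangular factorization. This gives the capacity region of balanced meshes with three or four users within a universal gap, and the same approximation for simple rate tuples with any number of users.

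For $K\ge5$ it remains open whether the gap in Theorem 3 can be made independent of the gains. Our emulation with a gain-independent loss covers linear relay maps, and we do not know whether a more general relay can do substantially better.

## Appendix A: Proof of Lemma 2

The scheme is a form of compute-and-forward [17]. We use linear hashing of sums [18] and the random binning method of [19], which allow one fixed prime for all layers.

**Parameters.** Leave the layers with $r_\ell=0$ unused. For every other layer, $\theta_\ell>(K+1)\theta_{\ell-1}$, and therefore

$$r_\ell<\tfrac12\log\frac{\theta_\ell-\theta_{\ell-1}}{K\theta_{\ell-1}}.$$

Quantize a Gaussian variable of variance slightly below $\theta_\ell-\theta_{\ell-1}$ with a small step $\eta$, and truncate it. This gives a symmetric, finitely supported integer variable $\xi_\ell$ with $\mathbb E(\eta\xi_\ell)^2<\theta_\ell-\theta_{\ell-1}$. The quantity $H(\xi_\ell)+\log\eta$ can be made arbitrarily close to $\frac12\log(2\pi e(\theta_\ell-\theta_{\ell-1}))$. We can thus choose a common $\eta$ and numbers $t_\ell$ such that

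$$\tfrac12\log\!\Big(2\pi e\Big(\frac{K\theta_{\ell-1}}{\eta^2}+\frac1{12}\Big)\Big)<t_\ell<H(\xi_\ell)-r_\ell. \tag{9}$$

Let $p$ be any prime larger than $2K\max_\ell\max|\xi_\ell|$. A sum of at most $K$ values of $\xi_\ell$ is then determined by its residue modulo $p$. For each layer, draw shared uniform matrices $E_\ell$ and $M_\ell$ over $\mathbb F_p$. They have $N$ columns, and $\lceil Nt_\ell/\log p\rceil$ and $d_\ell$ rows, respectively.

**An auxiliary experiment.** Each writer $j$ of layer $\ell$ draws a vector $\xi_{j\ell}$ of $N$ independent copies of $\xi_\ell$, and transmits $s_j=\eta\sum_\ell\xi_{j\ell}$. Its energy constraint holds with probability tending to one. The syndromes $E_\ell\xi_{j\ell}$ are given to all nodes.

Fix a reader. Let $\zeta_\ell$ be the sum of the $\xi_{j\ell}$ over the writers other than this reader. The reader decodes its layers from the top down. After subtracting the higher layers, it has $w=\eta\zeta_\ell+z'$, where $z'$ consists of the lower layers and the Gaussian noise. For a user, the variance of $z'$ is at most

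$$(K-1)(\theta_{\ell-1}-1)+\theta_{\ell-1}.$$

For the relay it is at most $K(\theta_{\ell-1}-1)+1$. Both are at most $K\theta_{\ell-1}$.

Let $\upsilon$ be independent and uniform on $[-\frac12,\frac12]$. For one coordinate, (9) gives

$$H(\zeta_\ell\mid w)=h(\zeta_\ell+\upsilon\mid w)\le h(\zeta_\ell+\upsilon-w/\eta)<t_\ell.$$

For some $\epsilon>0$, the reader can therefore list at most $2^{N(t_\ell-\epsilon)}$ conditionally typical candidates, which include $\zeta_\ell$ with probability tending to one. It knows $E_\ell\zeta_\ell$ by adding syndromes. A wrong candidate has this syndrome with probability at most $2^{-Nt_\ell}$. So the reader recovers $\zeta_\ell$, and hence $M_\ell\zeta_\ell$, with probability tending to one.

By the second inequality in (9) and the leftover hash lemma [20], applied to the typical values of $\xi_{j\ell}$, the pair $(E_\ell\xi_{j\ell},M_\ell\xi_{j\ell})$ is asymptotically uniform and independent of the matrices in total variation. Given the matrices, these pairs are independent over $j$ and $\ell$. The statement therefore also holds for all pairs jointly.

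**The scheme.** Draw shared independent uniform vectors $e_{j\ell}$ and $m_{j\ell}$. Writer $j$ samples $\xi_{j\ell}$ from its product law, conditioned on

$$E_\ell\xi_{j\ell}=e_{j\ell},\qquad M_\ell\xi_{j\ell}=u_{j\ell}+m_{j\ell}.$$

It stays silent if this event has probability zero or if its signal would violate the energy constraint.

For all inputs $u_{j\ell}$, the right-hand sides are uniform and independent of the matrices. The joint law of the matrices, syndromes, sequences and outputs is thus within $o(1)$ of its law in the auxiliary experiment, uniformly in the inputs. Each reader recovers $M_\ell\zeta_\ell$, subtracts the masks of the other writers, and adds its own input if it has one. The result is $\sum_ju_{j\ell}$. ∎

## Appendix B: Proof of Lemma 5

Give the two-cycle on $\{i,j\}$ the weight $\min\{R_{ij},R_{ji}\}$, and subtract this weight from both arcs. The number $\tau_k$ is the least total rate of the backward arcs over all linear orders of $S_k$. Every order has exactly one backward arc in each pair. So $\tau_k$ decreases by exactly the weight packed inside $S_k$.

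The remaining arcs of positive rate form the imbalance digraph. Its cycles lie within strong components, so we may treat each component separately. If a component is a single cycle, give that cycle the least remaining rate on it. This settles every $S_k$, since a proper part of a cycle is acyclic. A strong component with three users is such a cycle.

Consider a strong component with four users. Complete it to a tournament with arcs of rate zero. A strong tournament has a Hamiltonian cycle, and the tails of the two diagonals are adjacent on it. We can therefore name the users so that the arcs are

$$ab,\quad bc,\quad cd,\quad da,\quad ac,\quad bd.$$

The cycles are $abd$, $acd$ and $abcd$.

Pack them greedily, giving each the largest weight that the remaining rates allow. Take the two triangles first. If one of them avoids the user of smallest index in the component, start with it. A proper intersection of the component with some $S_k$ omits that user. It therefore contains no cycle other than this first triangle, which has received its full possible weight.

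For the whole component, it suffices to find a set of arcs that meets all three cycles and whose total rate equals the total packed weight. Call an arc *saturated* if its rate is used up. If $da$ is saturated at the end, take $\{da\}$. Otherwise the triangles saturate arcs $e_1\in\{ab,bd\}$ and $e_2\in\{ac,cd\}$, and there are two cases.

- If $e_1=ab$ or $e_2=cd$, the four-cycle has weight zero. Take $\{e_1,e_2\}$.
- If $e_1=bd$ and $e_2=ac$, then after the four-cycle is packed one of $ab$, $bc$, $cd$ is saturated. Take $\{ab,ac\}$, $\{bc,bd,ac\}$ or $\{bd,cd\}$, respectively.

In each case the chosen arcs are saturated, meet every cycle, and meet every cycle of positive weight exactly once. Their total rate is therefore the packed weight. No set meeting all cycles can have a smaller rate than a packing, which proves the lemma. ∎
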